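# Feedback Optimization of Nonlinear Plants through Folds and Finite-Order Losses of Stabilizability

Claude

*Autonomous unpublished manuscript*

***Abstract*— Feedback optimization steers a physical system to a solution of a constrained optimization problem over its steady states. The system is usually assumed to be stable, with a steady state that is a function of the input. This article removes both assumptions for smooth plants whose state is measured and whose dynamics are known up to an additive disturbance.**

**We assume that the feasible steady states form a compact set with linearly independent active constraints, and that the linearization loses stabilizability at most to finite order along the steady-state manifold. The last condition holds for generic smooth plants. It also holds on any connected steady-state manifold of an analytic plant whose linearization is controllable at a single point of it.**

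**We construct a smooth dynamic feedback that, started near a strictly feasible and stabilizable steady state, never violates the constraints, follows projected gradient descent in slow time, and converges to the set of Karush–Kuhn–Tucker points. The plant may cross, or converge to, steady states that no feedback can stabilize. Examples show that neither the finite-order condition nor the condition on the starting point can be dropped.**

## I. Introduction

The steady states of a nonlinear control system typically form a manifold, and operational limits cut out a subset of it. Hauswirth, Bolognani, Hug and Dörfler [1] proposed to optimize over this subset by running projected gradient descent on the physical system itself. Their flow is defined on the whole feasible set, but its implementation as a feedback law [1, Theorem 5] has two restrictions. The system must stay on the manifold of its own accord, and the manifold must locally be a graph over the inputs. In a power grid, both fail at the onset of voltage collapse.

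Most later work retains a stable plant with a steady-state map [2]. This includes results on timescale separation [3], on its removal [4], and on transient constraint satisfaction [5]. Stabilizable linear plants with convex costs are treated in [6], and an internal-model design for a class of nonlinear plants is given in [7]. Gain scheduling [8], quasi-static deformation [9] and tracking predictive control [10], [11] can move an unstable plant along its steady states, provided that it is locally stabilizable or controllable at each of them.

This last proviso is not generic. There are open sets of single-input plants for which every path of steady states from the initial point to the optimum contains a point with an unstable, uncontrollable mode (Example 1).

In this paper we implement the flow of [1] under a condition that is generic: a determinant that measures stabilizability must not vanish to infinite order along the manifold. We also assume a compact feasible set, the constraint qualification of [1], and a start near a strictly feasible, stabilizable steady state. For each small $\varepsilon$, the controller keeps all constraints strictly satisfied and follows projected gradient descent with error $O(\sqrt\varepsilon)$ on bounded windows of slow time. It tolerates noise and drift whose size is a fixed power of $\varepsilon$. Letting $\varepsilon$ decay gives convergence to the set of Karush–Kuhn–Tucker (KKT) points. To our knowledge, no earlier feedback optimization result allows stabilizability to be lost along the way or at the optimum.

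The idea is to keep the plant in a small, slow motion along the manifold. We show that the linearization along this motion can be stabilized with gains polynomial in $1/\varepsilon$, even where the frozen linearization cannot be stabilized at all. The motion can be made consistent with the dynamics up to any power of $\varepsilon$, which compensates for these gains.

Several ingredients are classical. Gaining controllability through motion is the principle of Coron's return method [12]. We also use the velocity form of gain scheduling [13], Fraser's iteration for slow manifolds [14], the Silverman–Meadows matrices [15], Gramian-based stabilization [16], and projectors akin to those of adiabatic theory [17].

The result has a price. The controller needs the full state and the Jacobian of the dynamics, whereas [1] needs only the Jacobian of the steady-state equations. Moreover, our exponents are large, and we make no claim about practical tuning.

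Section II introduces the assumptions and proves genericity. Section III constructs the reference motion and the stabilizing gain. Section IV contains the main theorem and the counterexamples. Section V applies the theorem to power systems with dynamic loads.

### A. Notation

Smooth means $C^\infty$, and $\nabla h$ is the Jacobian of $h$. A function is *flat* at a point if it vanishes there together with all its derivatives. For a polynomial $P$, $\|P\|$ is the Euclidean norm of its coefficients. The letter $C$ and the symbol $O(\cdot)$ refer to constants that may depend on the problem data and the design choices, but not on $\varepsilon$, time, the disturbances or the initial condition. Throughout, $\varepsilon>0$ is sufficiently small.

## II. Preliminaries

### A. Steady states and projected gradient descent

Let $z=(x,u)\in\mathbb R^n\times\mathbb R^m$ with $m\ge1$, let $d=n+m$, and let $\Omega\subset\mathbb R^d$ be open. Consider the plant

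$$\dot x=F(x,u)+w+\delta, \tag{1}$$

where $F:\Omega\to\mathbb R^n$ is smooth, $w$ is an unknown element of a compact set $\mathcal W$, and $\delta$ is noise. We write $J=\nabla F=[A\;\;B]$. The cost $f$ and the finitely many constraints $g_i$ are smooth on $\Omega$. Define

$$\mathcal M_w=\{z\mid F(z)+w=0\},\qquad \mathcal K_w=\{z\in\mathcal M_w\mid g(z)\le0\},\qquad \mathcal K=\bigcup_{w\in\mathcal W}\mathcal K_w .$$

The goal is to minimize $f$ over $\mathcal K_w$.

**Assumption 1.** *The set $\mathcal K$ is compact. At every $z\in\mathcal K$, the rows of $J(z)$ and the $\nabla g_i(z)$ with $g_i(z)=0$ are linearly independent.*

We therefore restrict $\Omega$ to the set where $J$ has rank $n$. The matrix $A$ may be singular or unstable. Let $J^+=J^T(JJ^T)^{-1}$, and let $\Pi=I-J^+J$ be the orthogonal projector onto $\ker J$.

Fix a Riemannian metric, given by a smooth positive definite matrix $R(z)$. For a function $h$, let $\operatorname{grad}h\in\ker J$ be its gradient along the level sets of $F$. Thus $R\operatorname{grad}h-\nabla h^T$ lies in the range of $J^T$. The projected gradient descent of [1] is

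$$p'=\operatorname{proj}_{\mathcal K_w}\big(p,-\operatorname{grad}f(p)\big), \tag{2}$$

where the projection is onto the inward tangent cone, in the metric $R$.

Under Assumption 1 the set $\mathcal K_w$ is prox-regular. Hence (2) has unique global Carathéodory solutions, which depend continuously on the initial point [18]. By the decomposition into tangent and normal cones [1, Lemma 1], they satisfy

$$p'=-\operatorname{grad}f-\sum_i\mu_i^p\operatorname{grad}g_i,\qquad \mu^p_i\ge0,\quad \mu_i^pg_i(p)=0, \tag{3}$$

with uniformly bounded multipliers, and $(f\circ p)'=-|p'|_R^2$. The equilibria of (2) are the KKT points. We denote their set by $\mathcal E_w$.

### B. Points of finite type

Fix $z_0\in\Omega$. For $z$ near $z_0$, the eigenvalues of $A(z)$ split into two groups. The *stable group* continues the eigenvalues of $A(z_0)$ with negative real part. Its spectral projector $E(z)$ is smooth. Set

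$$\mathcal C=[B,\ AB,\ \dots,\ A^{n-1}B,\ E],\qquad \Delta=\det(\mathcal C\mathcal C^T).$$

Then $\Delta(z_0)>0$ if and only if $(A(z_0),B(z_0))$ is stabilizable. In that case we call $z_0$ *stabilizable*.

**Definition 1.** *The point $z_0$ is of finite type if the restriction of $\Delta$ to the manifold $\{F=F(z_0)\}$ is not flat at $z_0$.*

**Assumption 2.** *Every point of $\mathcal K$ is of finite type.*

Stabilizable points are of finite type, and for linear plants the two notions agree. For nonlinear plants, finite type is much weaker.

**Proposition 1.**

1. *If $F$ is real analytic and $(A,B)$ is controllable at one point of a connected component of $\mathcal M_w$, then every point of that component is of finite type.*
2. *For a residual set of $F\in C^\infty(\Omega,\mathbb R^n)$ in the Whitney topology, every point at which $\nabla F$ has rank $n$ is of finite type.*

*Proof.* Define $\Delta^c$ like $\Delta$, but without the block $E$. Since $0\le\Delta^c\le\Delta$, it suffices that $\Delta^c$ is not flat along the level set. A nonzero analytic function on a connected analytic manifold is nowhere flat. This proves the first claim.

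For the second we use a standard argument for conditions of infinite codimension [19]. Fix $n$ columns, and consider jets at $0$ with $F(0)=0$ for which these columns of $\nabla F(0)$ are independent. The zero set of $F$ is locally a graph over the other $m$ coordinates. The Taylor coefficients of $\Delta^c$ along this graph, up to order $k$, are regular rational functions of the $(k+1)$-jet of $F$. Let $\Sigma_k$ be their common zero set. As $\Sigma_{k+1}$ lies in the preimage of $\Sigma_k$, the codimension of $\Sigma_k$ is nondecreasing.

Suppose that the codimension is eventually constant. Then, for large $k$, every top-dimensional irreducible component of $\Sigma_{k+1}$ is the full preimage of one of $\Sigma_k$. There are finitely many components, so one survives for all $k$. Consequently there is a jet all of whose polynomial extensions have flat $\Delta^c$ along their zero sets.

Let $F$ be a polynomial with this jet, and let $z_1\neq0$ be a nearby point of its zero set. Choose a polynomial $F_1$ with zero jet at $0$ such that $F_1(z_1)=0$ and $\nabla(F+F_1)(z_1)$ is a controllable pair. For small $t\ne0$, the points $0$ and $z_1$ lie on one connected piece of the regular zero set of $F+tF_1$. Moreover, $\Delta^c(z_1)\neq0$ for this map, because $\Delta^c(z_1)$ is a nonzero polynomial in $t$. By analyticity $\Delta^c$ is not flat at $0$, a contradiction.

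Hence $\operatorname{codim}\Sigma_k>d$ for some $k$. By Thom's jet transversality theorem, the jets of $F(z+\cdot)-F(z)$ avoid $\Sigma_k$ at every $z$, for a residual set of $F$. It remains to intersect over the finitely many choices of columns. □

Fix a compact set $\mathcal K_0\subset\mathcal K$ of admissible starting points, all of which are stabilizable and satisfy $g<0$. For small $\zeta\in\mathbb R^d$, let $\psi(z,\zeta)$ be the point near $z$ determined by

$$F(\psi)=F(z),\qquad \Pi(z)(\psi-z-\zeta)=0 .$$

By the implicit function theorem, $\psi$ is smooth and $\psi(z,\cdot)$ is a submersion into the level set through $z$. It depends on $\zeta$ only through $\Pi(z)\zeta$.

**Lemma 1.** *Under Assumptions 1 and 2 there exist an integer $k\ge1$, a constant $c_0>0$, a compact neighborhood $Z\subset\Omega$ of $\mathcal K$, and finitely many local pairs $(E,\Delta)$ with the following property. For each $z\in Z$, one of the pairs is defined on the ball of radius $c_0$ about $z$, with derivative bounds independent of $z$, and:*

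*(a) $\|e^{sA(z)}E(z)\|\le e^{-c_0s}/c_0$ for $s\geq0$, and the two groups of eigenvalues are at least $c_0$ apart;*

*(b) the Taylor polynomial of degree $k$ of $\Delta(\psi(z,\cdot))$ at $0$ has norm at least $c_0$;*

*(c) $\Delta(z)\ge c_0$ if $\operatorname{dist}(z,\mathcal K_0)\le3c_0$.*

*Furthermore, if $\operatorname{dist}(z,\mathcal K)\le c_0$, $\mu\ge0$, and $\mu_i=0$ whenever $|g_i(z)|>c_0$, then*

$$\Big|\sum_i\mu_i\operatorname{grad}g_i(z)\Big|_R\ge c_0\sum_i\mu_i. \tag{4}$$

*Proof.* By continuity, the pair attached to $z_0\in\mathcal K$ satisfies (a) and (b) near $z_0$, for some $k$ and $c_0$. If $z_0\in\mathcal K_0$, then $\Delta$ is also bounded below near $z_0$. These properties survive increasing $k$ and decreasing $c_0$. Take finite subcovers of $\mathcal K_0$ and of $\mathcal K$. Inequality (4) follows from Assumption 1 and compactness. □

### C. Two elementary estimates

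Define the periodic curve

$$a(\theta)=\big(\cos((k+1)^{j}\theta)\big)_{j=0}^{d-1}\in\mathbb R^d$$

and the exponents

$$N_0=2k(k+1)^{d-1},\qquad N_1=2k(N_0+1),\qquad N_2=4N_1+4,\qquad N=3N_2 .$$

**Lemma 2.** *For every polynomial $P$ on $\mathbb R^d$ of degree at most $k$ and every $\theta_0$,*

$$\max_{0\le i\le N_0}\Big|\tfrac{d^i}{d\theta^i}P\big(a(\theta)-a(\theta_0)\big)\big|_{\theta=\theta_0}\Big|\ge\|P\|/C .$$

*Proof.* The monomial $a(\theta)^\alpha$ has highest frequency $\sum_j\alpha_j(k+1)^j$. These numbers are distinct for distinct $\alpha$ with $|\alpha|\le k$. So, for $P\ne0$, the function in question is a nonzero trigonometric polynomial of degree at most $N_0/2$. Its zeros have multiplicity at most $N_0$. Compactness of the unit sphere of polynomials and of the circle gives the uniform bound. □

We also use the standard interpolation inequality on $[0,1]$,

$$\|h\|_{C^j}^2\le C_j\,\|h\|_{L^2}\,\|h\|_{C^{2j+2}}. \tag{5}$$

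It follows from $H^{j+1}\subset C^j$ and $\|h\|^2_{H^{j+1}}\le C_j\|h\|_{L^2}\|h\|_{H^{2j+2}}$.

## III. Stabilization along the Steady-State Manifold

Assumptions 1 and 2 are in force from now on.

### A. The reference field

Let $\Lambda=2(1+\max_Z|\operatorname{grad}f|_R)/c_0$. Choose a smooth convex function $\beta$ that vanishes on $(-\infty,-1]$, has compactly supported $\beta''$, and satisfies $\beta(-1/2)=\Lambda$. The field

$$X(z,\varepsilon)=-\operatorname{grad}f-\sum_i\beta'(g_i/\varepsilon)\operatorname{grad}g_i$$

is a smooth substitute for (3). Fix $\kappa\in\{0,1\}$, which selects a constant or a decaying $\varepsilon$. With $q=(z,\theta,\varepsilon)$, put

$$\omega=\varepsilon^{2k},\qquad \gamma=\varepsilon^3\omega,\qquad V_0(q)=\gamma X+\varepsilon^2\omega\,\Pi(z)a'(\theta).$$

The first term of $V_0$ is a slow descent, and the second is a small oscillation along the manifold. Note that $JV_0=0$.

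For a field $V=(V^x,V^u)$, let $D_V$ denote the derivative along

$$\dot z=V(q),\qquad \dot\theta=\omega,\qquad\dot\varepsilon=-\kappa\varepsilon^2\gamma. \tag{6}$$

For constant $w$ and $\delta=0$, differentiating (1) gives $\ddot x=J\dot z$. A field is therefore consistent with the plant if $JV=D_VV^x$. This equation does not involve $w$. We solve it approximately by the iteration

$$V_{j+1}=V_0+J^+D_{V_j}V_j^x .$$

Only $J$ is inverted, never $A$, so folds cause no difficulty.

Write $h\in S^\sigma$ if $h(q)$, and every function obtained from it by repeatedly applying $\varepsilon\partial_{z_i}$, $\partial_\theta$ and $\varepsilon\partial_\varepsilon$, is $O(\varepsilon^\sigma)$. Here $z$ ranges over a fixed compact neighborhood of $Z$. Orders add under multiplication. Smooth functions of $z$ belong to $S^0$, and so does $X$.

**Lemma 3.** *The field $V:=V_N$ satisfies*

$$V\in S^{2k+2},\qquad V-V_0\in S^{4k+2},\qquad r:=JV-D_VV^x\in S^N .$$

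*Proof.* We have $V_0\in S^{2k+2}$. If $V_j\in S^{2k+2}$, then $D_{V_j}$ maps $S^\sigma$ into $S^{\sigma+2k}$. The first two claims follow by induction. Next,

$$V_{j+1}-V_j=J^+\big[D_{V_j}(V_j^x-V^x_{j-1})+\nabla_zV^x_{j-1}\,(V_j-V_{j-1})\big],$$

so induction gives $V_{j+1}-V_j\in S^{2k(j+2)+2}$. Finally, $JV_{N+1}=D_VV^x$, and hence $r=J(V_N-V_{N+1})$. □

Define

$$[\hat A\;\;\hat B]=J-\nabla_zV^x .$$

These matrices differ from $A$ and $B$ by elements of $S^{2k+1}$.

### B. Estimates along reference orbits

Let $q(s)$, $0\le s\le T$, be the solution of (6) from $(z_0,\theta_0,\varepsilon)$ with $z_0\in Z$. The horizon $T\ge2$ is fixed so large that

$$\int_0^T\Big(1-\frac sT\Big)\Big(\frac{c_0e^{c_0s}}4\Big)^2ds\ge2T. \tag{7}$$

In this subsection, $\varepsilon$ and $\omega$ denote the values at $s=0$, and $(E,\Delta)$ is the pair that Lemma 1 assigns to $z_0$.

For a function of $s$, write $h=\mathcal O(\varepsilon^\sigma)$ if $|h^{(j)}|\le C_j\varepsilon^\sigma\omega^j$ for all $j\ge0$. Elements of $S^\sigma$ are $\mathcal O(\varepsilon^\sigma)$ along the orbit. If $h(0)=0$ and $h'=\mathcal O(\varepsilon^\sigma\omega)$, then $h=\mathcal O(\varepsilon^\sigma)$. In particular, $z(s)-z_0=\mathcal O(\varepsilon^2)$.

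**Lemma 4.** *If $G\ge0$ and $G(s)=\Delta(z(s))+\mathcal O(\varepsilon^{2k+1})$, then $\max_{[0,1]}G\ge\varepsilon^{2N_1}/C$.*

*Proof.* Both $\varepsilon(s)/\varepsilon-1$ and $\theta(s)-\theta_0-\omega s$ are $\mathcal O(\varepsilon^4)$. With $\tilde a(s)=a(\theta_0+\omega s)-a(\theta_0)$, Lemma 3 therefore gives

$$z(s)-z_0=\varepsilon^2\,\Pi(z_0)\tilde a(s)+\mathcal O(\varepsilon^3).$$

Since $JV=J(V-V_0)\in S^{4k+2}$, we also have $F(z(s))-F(z_0)=\mathcal O(\varepsilon^{2k+2})$. The map $z\mapsto z-\psi(z_0,z-z_0)$ vanishes on the level set through $z_0$. It is thus a smooth matrix times $F(z)-F(z_0)$. Consequently,

$$z(s)=\psi\big(z_0,\varepsilon^2\zeta(s)\big)+\mathcal O(\varepsilon^{2k+2}),\qquad \zeta=\tilde a+\mathcal O(\varepsilon).$$

Let $P$ be the Taylor polynomial of degree $k$ of $\zeta\mapsto\Delta(\psi(z_0,\varepsilon^2\zeta))$. Lemma 1(b) gives $\|P\|\ge c_0\varepsilon^{2k}$. The Taylor remainder along $\zeta(s)$ is $\mathcal O(\varepsilon^{2k+2})$. Hence

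$$G=P(\zeta)+\mathcal O(\varepsilon^{2k+1})=P(\tilde a)+\|P\|\,\mathcal O(\varepsilon).$$

By Lemma 2, some $i\le N_0$ satisfies $|G^{(i)}(0)|\ge\|P\|\omega^i/C\ge\varepsilon^{N_1}/C$. Each derivative of $G$ is uniformly bounded, so (5) yields the claim. □

The next lemma says that a covector on which the input has little effect must belong mostly to the stable modes. Define $\Phi$ by $\Phi'=-\Phi\hat A(q(s))$ and $\Phi(0)=I$.

**Lemma 5.** *There is a function $G$ as in Lemma 4 with the following property. Let $\ell_0$ be a unit row vector, $\ell=\ell_0\Phi$ and $y=\ell\hat B$. For every $s\in[0,1]$ with $G(s)>0$,*

$$|\ell_0(I-E(z_0))|\le C\varepsilon+C\,G(s)^{-1/2}\Big(\|y\|_{L^2(0,1)}^{1/2}+\varepsilon^{N_1+1}\Big). \tag{8}$$

*Proof.* Define the operator $\mathcal Ah=\hat Ah-h'$ on vector functions of $s$. Since $-(\ell h)'=\ell\mathcal Ah$, every polynomial $\pi$ satisfies

$$\pi(-\tfrac d{ds})(\ell h)=\ell\,\pi(\mathcal A)h. \tag{9}$$

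Factor the characteristic polynomial of $A_0=A(z_0)$ as $\chi=\chi_-\chi_+$, where $\chi_-$ belongs to the stable group. Put $L=N_1+1$. Let $\pi$ be the polynomial of degree less than $nL$ with

$$\pi\equiv0 \pmod{\chi_-^L},\qquad \pi\equiv1\pmod{\chi_+^L}.$$

Its coefficients are uniformly bounded by Lemma 1(a). Define the matrix function $Q=\pi(\mathcal A)I$.

*Step 1: $\pi(\mathcal A)$ is almost multiplication by $Q$.* Let $\mathcal G_i$ be the class of functions with $|h^{(j)}|\le C_j\omega^{(i+j)/2}$ for all $j\geq0$. Indices add under multiplication, and differentiation raises the index by one. Functions that are $\mathcal O(1)$ lie in $\mathcal G_0$.

The matrix $\hat A-A_0$ is $O(\omega)$, and its $j$th derivative is $O(\omega^j)$, so it lies in $\mathcal G_1$. Thus $\mathcal A-A_0$ raises the index by one. As $\chi(A_0)=0$, so does $\chi(\mathcal A)$.

For a scalar $\varphi\in\mathcal G_0$ and a constant vector $h_0$, Leibniz's rule gives

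$$\pi(\mathcal A)(\varphi h_0)=\sum_{i\ge0}\frac{(-1)^i}{i!}\varphi^{(i)}\,\pi^{(i)}(\mathcal A)h_0 .$$

Here $\varphi^{(i)}\in\mathcal G_i$, and $\chi^{L-i}$ divides $\pi^{(i)}$ for $1\le i\le L$. All terms with $i\ge1$ therefore lie in $\mathcal G_L$. Expanding in a constant basis, we obtain

$$\pi(\mathcal A)h-Qh\in\mathcal G_L\qquad\text{for all }h\in\mathcal G_0. \tag{10}$$

Apply (10) to the columns of $Q$. Since $\chi^L$ divides $\pi^2-\pi$, it follows that $Q^2-Q\in\mathcal G_L$.

*Step 2: comparison with the frozen matrices.* Along the orbit, the derivative of a smooth function of $z$ is $\mathcal O(\varepsilon^{2k+2})$. Hence

$$\mathcal A^j\hat B=A^jB+\mathcal O(\varepsilon^{2k+1}),\qquad Q=\pi(A)+\mathcal O(\varepsilon^{2k+1}),$$

where $A$ and $B$ are evaluated at $z(s)$. Writing $\pi=\pi_-\chi_-^L=1+\pi_+\chi_+^L$, we have

$$\pi(A)-(I-E)=\pi_-(A)\big(\chi_-(A)E\big)^L+\pi_+(A)\big(\chi_+(A)(I-E)\big)^L .$$

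Both matrices raised to the power $L$ vanish at $z_0$, so they are $\mathcal O(\varepsilon^2)$. As $L\ge k+1$, we get $Q=I-E+\mathcal O(\varepsilon^{2k+1})$. Therefore

$$\hat{\mathcal C}=[\hat B,\ \mathcal A\hat B,\ \dots,\ \mathcal A^{n-1}\hat B,\ I-Q]$$

equals $\mathcal C(z(s))+\mathcal O(\varepsilon^{2k+1})$, and $G=\det(\hat{\mathcal C}\hat{\mathcal C}^T)$ is as in Lemma 4.

*Step 3: the estimate.* By (9) and Step 1,

$$\ell Q\,\mathcal A^j\hat B=\pi(-\tfrac d{ds})(-\tfrac d{ds})^jy+O(\omega^{L/2}),\qquad \ell Q(I-Q)=O(\omega^{L/2}).$$

Each derivative of $y$ is uniformly bounded, and $\omega^{L/2}\le\varepsilon^{N_1+1}$. So (5) gives

$$|\ell Q\hat{\mathcal C}|\le C\big(\|y\|_{L^2}^{1/2}+\varepsilon^{N_1+1}\big)\quad\text{on }[0,1].$$

The smallest singular value of $\hat{\mathcal C}$ is at least $\sqrt G/C$. Finally, $\ell(s)Q(s)=\ell_0(I-E(z_0))e^{-sA_0}+O(\varepsilon)$. These three facts give (8). □

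### C. A uniformly positive Gramian

Choose a smooth $\rho:\Omega\to[0,1]$ that vanishes where $\operatorname{dist}(z,\mathcal K_0)\le c_0$ and equals one where $\operatorname{dist}(z,\mathcal K_0)\ge2c_0$. For a constant $\Gamma_0\geq1$, put

$$\Gamma=\Gamma_0+\rho(z)\,\varepsilon^{-N_2},\qquad H=I+\Gamma\hat B\hat B^T .$$

Using the reference orbit that starts at $q$, define

$$W(q)=\int_0^T\Big(1-\frac sT\Big)\Phi(s)H(q(s))\Phi(s)^T\,ds .$$

**Lemma 6.** *If $\Gamma_0$ is large enough, then for all $z\in Z$, all $\theta$ and all small $\varepsilon$,*

$$W\succeq2TI,\qquad D_VW\succeq\hat AW+W\hat A^T-H+W/T. \tag{11}$$

*Moreover, $\Gamma+\|W\|+\|\nabla_zW\|\le C\Theta$ with $\Theta=\varepsilon^{-N_2}$. If $\operatorname{dist}(z,\mathcal K_0)\le c_0/2$, one may take $\Theta=1$.*

*Proof.* Suppose that $\ell_0W\ell_0^T<2T$ for a unit row vector $\ell_0$. In the notation of Lemma 5, $\int_0^1\Gamma|y|^2ds\le4T$. We claim that $|\ell_0(I-E(z_0))|\le1/2$.

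If $\operatorname{dist}(z_0,\mathcal K_0)>3c_0$, then $\rho=1$ along the orbit, and $\|y\|_{L^2}^{1/2}\le C\varepsilon^{N_1+1}$. At the point supplied by Lemma 4, the right-hand side of (8) is $O(\varepsilon)$. Otherwise $G(0)\ge c_0/2$ by Lemma 1(c), and the right-hand side of (8) at $s=0$ is at most $C(\varepsilon+\Gamma_0^{-1/4})$. This constant does not depend on $\Gamma_0$, so the claim holds for large $\Gamma_0$.

Hence $|\ell_0E(z_0)|\ge1/2$. Lemma 1(a) gives $|\ell_0e^{-sA_0}|\ge c_0e^{c_0s}/2$, and so $|\ell(s)|\ge c_0e^{c_0s}/4$ on $[0,T]$. Since $H\succeq I$, inequality (7) yields $\ell_0W\ell_0^T\ge2T$, a contradiction.

Along an orbit,

$$W(q(t))=\Phi(t)^{-1}\Big[\int_t^{t+T}\Big(1-\frac{s-t}T\Big)\Phi H\Phi^Tds\Big]\Phi(t)^{-T}.$$

Differentiating at $t=0$ gives

$$D_VW=\hat AW+W\hat A^T-H+\frac1T\int_0^T\Phi H\Phi^Tds,$$

and the last integral dominates $W$.

The upper bounds hold because $\nabla_zV$, $\hat A$, $\hat B$, $\nabla_z\hat A$ and $\nabla_z\hat B$ are bounded, while $\Gamma$ and $\nabla_z\Gamma$ are $O(\Theta)$ along the orbit. □

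## IV. Closed-Loop Online Optimization

### A. The feedback law

The controller has the states $u$, $\xi\in\mathbb R^n$, $\theta$ and $\varepsilon$:

$$\begin{aligned}
v&=F(z)+x+\xi, & \dot\xi&=-v,\\
\dot u&=V^u-\Gamma\hat B^TW^{-1}(v-V^x),\qquad & \dot\theta&=\omega,\qquad \dot\varepsilon=-\kappa\varepsilon^2\gamma .
\end{aligned} \tag{12}$$

All functions are evaluated at the measured $z$. The signal $v$ estimates $\dot x$, and $\xi(0)$ is chosen so that $v(0)=0$. Adding a constant to the model $F$ therefore does not change the input. The controller is not told $w$, and it never solves the steady-state equations.

We call a closed-loop solution *admissible* if, with $\varepsilon_0=\varepsilon(0)$, the following hold:

- $w(t)\in\mathcal W$ is locally absolutely continuous, $\delta$ is measurable, and $|\dot w|+|\delta|\le\varepsilon(t)^N$;
- $|z(0)-z_*|\le\varepsilon_0$ for some $z_*\in\mathcal K_0\cap\mathcal K_{w(0)}$.

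**Lemma 7.** *Let $t_1=8TN\log(1/\varepsilon_0)$. An admissible solution satisfies $|z(t)-z_*|\le C\varepsilon_0$ on $[0,t_1]$. For $t\ge t_1$, as long as $z$ remains in $Z$,*

$$|\dot z-V|\le C\varepsilon\gamma,\qquad |F(z)+w|\le C\varepsilon^{2k+2}. \tag{13}$$

*Proof.* Put $\eta(t)=\varepsilon_0e^{-t/(8T)}+\varepsilon(t)^N$. Since $|\dot\varepsilon|/\varepsilon\le\varepsilon_0^{2k+4}$, we have $\varepsilon\ge\varepsilon_0/2$ on $[0,t_1]$, and $\eta\le C\varepsilon^N$ afterwards.

Let $\hat w=x+\xi$ and $\tilde w=w+\delta-\hat w$. Then $\dot x=v+\tilde w$ and $\dot{\hat w}=\tilde w$. Thus

$$\tfrac d{dt}(w-\hat w)=-(w-\hat w)+\dot w-\delta .$$

The initial value is $w(0)+F(z(0))=O(\varepsilon_0)$, so $|w-\hat w|+|\tilde w|\le C\eta$.

Let $e=v-V^x$ and $\nu=W^{-1}e$, and put

$$b=\dot z-V=(e+\tilde w,\ -\Gamma\hat B^T\nu).$$

From $\dot v=J\dot z+\tilde w$ we obtain

$$\dot e=r+[\hat A\;\;\hat B]\,b+\tilde w=\hat Ae-\Gamma\hat B\hat B^T\nu+r+(\hat A+I)\tilde w .$$

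Set $\lambda^2=e^TW^{-1}e=\nu^TW\nu$. By (11), $|\nu|^2\le\lambda^2/(2T)$. Using $\dot W=D_VW+(\nabla_zW)b$ and (11) again,

$$\begin{aligned}
\tfrac d{dt}\lambda^2&\le-\Gamma|\hat B^T\nu|^2+|\nu|^2-\frac{\lambda^2}T+\|\nabla_zW\|\,|b|\,|\nu|^2+C\eta|\nu|\\
&\le-\frac{\lambda^2}{2T}\big(1-\|\nabla_zW\|\,|b|\big)+C\eta\lambda .
\end{aligned}$$

Lemma 6 also gives $|e|+|b|\le C(\Theta^{3/2}\lambda+\eta)$.

Consider the maximal interval on which $z\in Z$, $\lambda\le\varepsilon^{-1/2}\eta$, and, for $t\le t_1$, $|z-z_*|\le c_0/2$. These conditions hold strictly at $t=0$, where $\lambda=O(\varepsilon_0^{2k+2})$. On this interval we may use $\Theta=1$ up to $t_1$ and $\Theta=\varepsilon^{-N_2}$ afterwards. Since $N=3N_2$, in both cases

$$\|\nabla_zW\|\,|b|\le C\Theta^{5/2}\varepsilon^{-1/2}\eta\le C\varepsilon^{1/2}\le\tfrac12 .$$

Hence $\dot\lambda\le-\lambda/(8T)+C\eta$ where $\lambda>0$. The part of the forcing that comes from the initial observer error actually decays like $\varepsilon_0e^{-t}$, and the rest is $O(\varepsilon^N)$. Integration therefore gives $\lambda\le C\eta$.

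On $[0,t_1]$ it follows that $\int(|V|+|b|)\,dt\le C\varepsilon_0$. So the interval can end only when $z$ leaves $Z$, at a time after $t_1$. For $t\ge t_1$ we get $|e|+|b|\le C\varepsilon^{3N_2/2}\le C\varepsilon\gamma$. Together with $F(z)+w=V^x+e+(w-\hat w)$, this proves (13). □

### B. Feasibility and convergence

Define the slow time $\tau(t)=\int_0^t\gamma\,dt'$, and write $z[\tau]$, $\varepsilon[\tau]$, $w[\tau]$ for values at slow time $\tau$. If $\kappa=0$, then $\tau=\varepsilon_0^{2k+3}t$. If $\kappa=1$, then

$$\varepsilon(t)=\big(\varepsilon_0^{-(2k+4)}+(2k+4)t\big)^{-1/(2k+4)},\qquad \tau=\frac1\varepsilon-\frac1{\varepsilon_0}.$$

In both cases $\tau\to\infty$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\mathcal K_0\subset\mathcal K$ be a compact set of strictly feasible, stabilizable steady states. There are $\bar\varepsilon,C>0$ such that every admissible solution of (1), (12) with $\varepsilon_0\le\bar\varepsilon$ exists for all $t\ge0$ and has the following properties.*

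*(i) For all $t\ge0$, we have $g(z(t))<0$ and $\operatorname{dist}(z(t),\mathcal K_{w(t)})\le C\varepsilon(t)$.*

*(ii) Let $\tau_0\ge0$, and let $p$ be any solution of (2) on $\mathcal K_{w[\tau_0]}$. For all $\sigma\ge0$,*

$$\big|z[\tau_0+\sigma]-p(\sigma)\big|\le Ce^{C\sigma}\Big(\big|z[\tau_0]-p(0)\big|+\sqrt{\varepsilon[\tau_0]}\Big).$$

*(iii) Let $w$ be constant. If $\kappa=1$, then $\operatorname{dist}(z(t),\mathcal E_w)\to0$. If $\kappa=0$, then for each fixed $w$ the quantity $\limsup_{t\to\infty}\operatorname{dist}(z(t),\mathcal E_w)$ tends to zero with $\varepsilon_0$, uniformly over admissible solutions.*

*Proof.* *(i)* On $[0,t_1]$ the claim follows from Lemma 7, the rank of $J$, and strict feasibility of $\mathcal K_0$.

For $t\ge t_1$ we remove the oscillation by setting $\bar z=z-\varepsilon^2\Pi(z)a(\theta)$. By (13) and Lemma 3, $\dot{\bar z}=\gamma X(z,\varepsilon)+O(\varepsilon\gamma)$. As $\nabla_zX=O(1/\varepsilon)$, this gives

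$$\frac{d\bar z}{d\tau}=-\operatorname{grad}f(\bar z)-\sum_i\mu_i\operatorname{grad}g_i(\bar z)+O(\varepsilon),\qquad \mu_i=\beta'\big(g_i(\bar z)/\varepsilon\big). \tag{14}$$

The $\mu_i$ are nonnegative and bounded. Let $U=\sum_i\beta(g_i(\bar z)/\varepsilon)$, so that $U(t_1)=0$.

Consider the maximal interval after $t_1$ on which $z\in Z$ and $U\le\Lambda$. There $g_i(\bar z)\le-\varepsilon/2$, and so $g_i(z)\le-\varepsilon/4$. By (13) and the rank of $J$, some point of $\mathcal M_{w(t)}$ lies within $C\varepsilon^{2k+2}$ of $z$. This point is feasible. Thus (i) holds on the interval, and $z$ stays away from the boundary of $Z$.

Only indices with $-\varepsilon<g_i(\bar z)<0$ contribute to $\mu$ and $U$. Convexity gives $\beta\le\beta'$ on $[-1,0]$. So (4) shows that $\mathcal N=\sum_i\mu_i\operatorname{grad}g_i$ satisfies $|\mathcal N|_R\ge c_0U$. Whenever $U\ge\Lambda/2$, the choice of $\Lambda$ yields

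$$\varepsilon\frac{dU}{d\tau}=-|\mathcal N|_R^2-\langle\mathcal N,\operatorname{grad}f\rangle_R+O(\varepsilon)\le-1+O(\varepsilon)<0 .$$

Hence $U$ never exceeds $\Lambda/2$. Since $\xi=\hat w-x$ is also bounded, the interval is infinite.

*(ii)* During $[0,t_1]$, both $\tau$ and $z$ change by $O(\varepsilon_0)$. We may therefore assume $\tau_0\ge\tau(t_1)$.

For a smooth function $h$ and $z_1,z_2\in Z$, Taylor's formula applied to $h$ and $F$ gives

$$(z_2-z_1)^TR(z_1)\operatorname{grad}h(z_1)=h(z_2)-h(z_1)+O\big(|z_2-z_1|^2+|F(z_2)-F(z_1)|\big).$$

Apply this to $f$ and the $g_i$ in (3) and (14). Both velocities are bounded, so variations of $R$ contribute only $O(|\bar z-p|^2)$. The terms containing $f$ cancel, and we obtain

$$\frac12\frac d{d\sigma}|\bar z-p|^2_{R(p)}\le\sum_i(\mu_i-\mu_i^p)\big(g_i(p)-g_i(\bar z)\big)+C\big(|\bar z-p|^2+|F(\bar z)-F(p)|+\varepsilon\big).$$

We have $\mu_ig_i(p)\le0$, $\mu_i^pg_i(\bar z)\le0$, $\mu_i^pg_i(p)=0$ and $-\mu_ig_i(\bar z)\le C\varepsilon$. The sum is thus at most $C\varepsilon$. By (13) and $|dw/d\tau|\le\varepsilon$, also $|F(\bar z)-F(p)|\le C(1+\sigma)\varepsilon[\tau_0]$. Gronwall's inequality and $|z-\bar z|\le C\varepsilon^2$ give (ii).

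*(iii)* We use the standard argument for pseudo-trajectories of gradient-like flows [20]. Let $\phi$ be the time-one map of (2), and let $\Psi=f-f\circ\phi$. This function is continuous and nonnegative on $\mathcal K_w$, and it vanishes exactly on $\mathcal E_w$. Let $p_j\in\mathcal K_w$ be a point nearest to $z[j]$. By (i) and (ii),

$$f(p_{j+1})\le f(p_j)-\Psi(p_j)+C\sqrt{\varepsilon[j]}. \tag{15}$$

Given $\varrho>0$, choose $\alpha>0$ such that $\Psi\ge2\alpha$ at distance at least $\varrho$ from $\mathcal E_w$. Every KKT point is a critical point of $f$ on the manifold defined by its active constraints. By Sard's theorem, the compact set $f(\mathcal E_w)$ has measure zero.

We can therefore choose finitely many levels outside $f(\mathcal E_w)$ that cut an interval containing $f(\mathcal K_w)$ into pieces shorter than $\alpha$. There is $\alpha'\in(0,\alpha)$ such that $\Psi\ge\alpha'$ wherever $f$ is within $\alpha'$ of one of these levels.

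Once $C\sqrt{\varepsilon[j]}<\alpha'$, inequality (15) prevents $f(p_j)$ from crossing any level upwards. So $f(p_j)$ eventually stays in one piece. Then (15) gives $\Psi(p_j)<2\alpha$, and $p_j$ is within $\varrho$ of an equilibrium. Applying (ii) to this equilibrium shows that

$$\operatorname{dist}(z[\tau],\mathcal E_w)\le C\big(\varrho+\sqrt{\varepsilon[j]}\big)\qquad\text{for }\tau\in[j,j+1].$$

As $\varrho$ is arbitrary, both claims follow. □

If the equilibria of (2) are isolated, the asymptotically stable ones are exactly the local minimizers [1, Corollary 1]. The plant then selects the same minimizer as the ideal flow.

**Corollary 1.** *In Theorem 1, let $w$ be constant and $\kappa=1$. Suppose that the solution of (2) from $z_*$ converges to an asymptotically stable equilibrium $p^*$. Then $z(t)\to p^*$ for all sufficiently small $\varepsilon_0$.*

*Proof.* Choose $\varrho>0$ such that all points of $\mathcal K_w$ within $\varrho$ of $p^*$ are attracted to $p^*$. Attraction is uniform on this compact set. So, for some $\sigma>0$, the time-$\sigma$ map sends both this set and $z_*$ to within $\varrho/4$ of $p^*$. For small $\varepsilon_0$, parts (i) and (ii) give $|z[j\sigma]-p^*|\le\varrho/2$ for all $j\ge1$, by induction. The limit set of $z$ is connected and consists of equilibria. Since $p^*$ is the only equilibrium within $\varrho$ of $p^*$, the limit set is $\{p^*\}$. □

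### C. The role of the assumptions

Consider the plant

$$\dot x_1=u,\qquad \dot x_2=x_2+h(x_1)+\delta, \tag{16}$$

with $w=0$, the constraint $x_1^2\le1$, and the cost $(x_1-x^\circ)^2$ for some $x^\circ\in[0,1)$. Its steady states form the curve $u=0$, $x_2=-h(x_1)$, and Assumption 1 holds. We have $\det[B,AB]=h'(x_1)$. The unstable eigenvalue $1$ is uncontrollable exactly where $h'$ vanishes.

*Example* 1. Let $h(x_1)=x_1^2$. No feedback stabilizes the origin, because every noise-free solution with $x_2>0$ diverges. Every $C^1$-small perturbation of the plant still has a nearby steady state with an unstable, uncontrollable mode. Indeed, $\det[B,AB]$ changes sign along the curve, and the mode near zero remains controllable.

Nevertheless, Assumption 2 holds by Proposition 1. Starting at $x_1=-1/2$ with $\kappa=1$, the closed loop passes through $x_1=0$ if $x^\circ>0$. It converges to the origin if $x^\circ=0$.

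The starting point, however, cannot be the origin. From there, $x_2\ge0$ for every input when $\delta=0$, while all other steady states have $x_2<0$.

*Example* 2. Let $h(x_1)=\exp(-1/x_1^2)$, with $h(0)=0$. The plant is stabilizable at every steady state except the origin, which is not of finite type. Fix any constants $C$ and $N$. For small $\varepsilon$, no causal controller can both bring $x_1$ from $-1/2$ to $0$ when $\delta=0$ and guarantee $\operatorname{dist}(z,\mathcal K)\le C\varepsilon$ for all $|\delta|\le\varepsilon^N$.

To see this, wait until $x_1=0$, and then apply the constant noise $\delta=\pm\varepsilon^N$ with the sign of $x_2$ (either sign if $x_2=0$). The guarantee forces $|u|\le C\varepsilon$. For the next $\varepsilon^{-1/2}$ units of time we thus have $|x_1|\le C\sqrt\varepsilon$, and so $h(x_1)\le\varepsilon^N/2$. At the end of this period,

$$|x_2|\ge\tfrac12\varepsilon^N\big(e^{1/\sqrt\varepsilon}-1\big),$$

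which contradicts the guarantee. Hence Theorem 1 can fail if Assumption 2 fails at a single point.

## V. Application to Power Systems with Dynamic Loads

Consider a grid whose loads adjust their admittances to meet their demands, as in [21]:

$$T_i\dot Y_i=\bar s_i-Y_i\,|\mathsf v_i(Y,u)|^2 .$$

Here $T_i>0$ is a time constant, $s_i$ is the complex demand, and $u$ collects the controlled source voltages. The bus voltages $\mathsf v_i$ solve the linear circuit equations, which we assume to be nonsingular on $\Omega$.

The steady states solve the AC power flow equations. The model is real analytic, and the unknown demands enter additively, as in (1). Proposition 1 therefore gives the following.

**Corollary 2.** *Suppose that Assumption 1 holds for this model. Suppose also that, for each $w\in\mathcal W$, the linearization is controllable at one point of each component of $\mathcal M_w$ that meets $\mathcal K_w$. Then Theorem 1 applies, whether or not the power flow Jacobian is singular somewhere on the feasible set.*

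As an illustration, let two resistive loads with conductances $x_1,x_2$ be fed through separate lines of unit reactance. If $u$ is the squared substation voltage, then

$$T_i\dot x_i=P_i-\frac{u\,x_i}{1+x_i^2},\qquad P_1>P_2>0 .$$

On $\Omega=\{x_1>0,\ x_2>1,\ u>0\}$, the steady states form a curve parametrized by $x_1$, with $u=P_1(x_1+1/x_1)$. It folds at $x_1=1$, the point of voltage collapse. We minimize $u$ subject to $u\le\bar u$, where $\bar u>2P_1$. Assumption 1 holds, and the fold is the only KKT point.

The matrix $A$ is diagonal with entries

$$\lambda_i=\frac{u\,(x_i^2-1)}{T_i(1+x_i^2)^2},$$

and both entries of $B$ are nonzero. The linearization is thus controllable if and only if $\lambda_1\ne\lambda_2$. This is the case at the fold, where $\lambda_1=0<\lambda_2$.

For small $T_1$ there is a strictly feasible steady state with $\lambda_1>\lambda_2$. Between it and the fold lies a point with $\lambda_1=\lambda_2>0$, at which the linearization is not stabilizable. With $\kappa=1$, the controller (12) moves the grid past this point and converges to the fold, with $u<\bar u$ at all times.

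## VI. Conclusion

We have shown that projected gradient descent over a compact, regular set of feasible steady states can be carried out by a plant that has neither open-loop stability nor a steady-state map. It suffices that the plant starts near a strictly feasible, stabilizable point and loses stabilizability only to finite order. The finite-order condition is generic, and under it the constraints hold along the entire trajectory.

The controller uses the full state and a model that is exact up to an additive disturbance and small noise. Output feedback, unknown dynamics and the best exponents remain open.
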